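# A Short Convergence Proof for One-Bit Model Aggregation in Byzantine-Robust Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—PRoBit+, due to Lan, Xiao, and Zhang, is a federated learning (FL) scheme in which each client uploads one bit per model coordinate. Its main guarantee bounds the convergence rate in terms of data heterogeneity, the Byzantine proportion, and the privacy level. This paper gives a short, self-contained proof of that bound. The server update is split into a part controlled by the gradient and a part controlled by the quantization margin, after which one descent inequality suffices. The proof needs no statistical model of the updates and gives smaller error terms. It also repairs the descent constant. The explicit constant of the original analysis is negative whenever training starts at a non-stationary point, whereas the one obtained here can be made positive.

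**Index Terms**—Byzantine robustness, convergence analysis, federated learning, model aggregation, one-bit transmission

## I. Introduction

In federated learning (FL), a server trains a model from updates that clients compute on their own data. A large deployment must cope with **data heterogeneity** and **communication overhead**, and it is exposed to **Byzantine attacks** and **privacy leakage**. Lan, Xiao, and Zhang [1] address all four with PRoBit+, which combines regularized local training, stochastic one-bit quantization, and averaging of the received bits.

Their main result, [1, Theorem 4], collects these effects in one convergence bound. Its proof computes the moments of a bit count under a Gaussian model of the updates. Three lemmas then analyze a virtual lossless iterate, bound the aggregation error, and combine the two. Along the way, three lower powers of the gradient norm are converted into squares by means of the stopping threshold.

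This paper reaches the bound directly. The contributions are the following:

- We prove the convergence theorem from one algebraic splitting of the server update. The proof covers every quantization parameter allowed in [1] and uses none of the results of that paper.
- We reduce the Byzantine error term by a factor $\sqrt2$ and the privacy error term by a factor $d^{1/4}$, where $d$ is the model dimension.
- We show that the explicit descent constant of [1] cannot meet its positivity requirement. Ours has the announced form $1/\lambda-\mathcal O(B^2)$ and can meet it.

Section II reviews earlier work. Sections III and IV recall the model and the training scheme. Section V proves the theorem and compares it with the original, and Section VI concludes.

## II. Related Work

**Model Regularization in FL**

The inexact local problem and the dissimilarity assumption come from the analysis of FedProx by Li et al. [2]. Step 1 of our proof is their estimate, which also underlies [1, Lemma 1]. We shorten it only by avoiding the exact local minimizer.

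**One-Bit Quantization**

The compressor of PRoBit+ is the stochastic sign of Jin et al. [3], a relative of QSGD [4]. For majority-vote aggregation, Xiang and Su [5] let the quantization range track the largest local gradient and prove convergence under bounded dissimilarity. They also enlarge the range to obtain privacy. We likewise separate the range needed to cover the updates from the excess over it.

**Inexact Gradients and Byzantine Robustness**

Dividing a gradient error into a relative and an absolute part is a standard idea; see Ajalloeian and Stich [6]. Gaucher, Dieuleveut, and Hendrikx [7] apply it to robust aggregation. Our splitting is an explicit instance for PRoBit+, and no theorem of these works is needed. We know of no earlier proof of the PRoBit+ bound other than the one in [1].

## III. System Model

This section fixes the notation, which follows [1].

### A. FL Preliminaries

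The $M$ clients consist of a set $\mathcal R$ of $R\ge1$ regular clients and a set $\mathcal B$ of Byzantine clients, whose proportion is $\beta=1-R/M$. Regular client $m$ has a loss $f_m:\mathbb R^d\to\mathbb R$. Write $\mathbb E_m$ for the average over $\mathcal R$. The objective is $F=\mathbb E_m f_m$, bounded below by $F^\star$. The norm $\|\cdot\|$ is Euclidean, and $\odot$ is the coordinatewise product.

### B. Model Regularization

In round $t$, each regular client receives the server model $w_t$ and approximately minimizes $f_m(w)+\frac\lambda2\|w-w_t\|^2$. Its solution $w_t+\delta_t^m$ is *$\gamma$-inexact* for a given $\gamma\in[0,1]$, meaning that

$$
\|\nabla f_m(w_t+\delta_t^m)+\lambda\delta_t^m\|\le\gamma\|\nabla f_m(w_t)\|. \tag{1}
$$

The mean and the coordinatewise envelope of the regular updates are

$$
\theta_t=\mathbb E_m\delta_t^m,\qquad a_{t,i}=\max_{m\in\mathcal R}|\delta^m_{t,i}|.
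$$

## IV. FL Training Scheme with PRoBit+

We recall what the clients send and how the server uses it.

### A. Bit Compressor

The quantization parameter $b_t$ satisfies $b_{t,i}\ge a_{t,i}$. Given the past, the current updates, and $b_t$, the regular clients draw independent signs $c^m_{t,i}\in\{-1,1\}$ with

$$
b_{t,i}\,\mathbb E\,c^m_{t,i}=\delta^m_{t,i}. \tag{2}
$$

Byzantine clients send arbitrary signs. They may collude and may first see the regular signs of the current round.

### B. Aggregation

Starting from a fixed $w_0$, the server sets

$$
w_{t+1}=w_t+\hat\theta_t,\qquad \hat\theta_t=b_t\odot\frac1M\sum_{m=1}^M c_t^m. \tag{3}
$$

This is the maximum likelihood rule of [1], written as an average of signs.

## V. Theoretical Analysis

We first state and prove the convergence bound. We then compare it with the original statement and discuss the role of $b$.

### A. Convergence Analysis

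Fix a stationarity threshold $\alpha>0$. The two assumptions and the first definition below are those of [1].

**Assumption 1.** Whenever $\|\nabla F(w)\|>\alpha$, we have $\mathbb E_m\|\nabla f_m(w)\|^2\le B^2\|\nabla F(w)\|^2$.

**Assumption 2.** Each $f_m$ is $L_0$-Lipschitz, has an $L$-Lipschitz gradient, and satisfies $\nabla^2f_m\succeq-L_-I$, where $L_->0$ and $\bar\lambda=\lambda-L_->0$.

**Definition 1.** The *security margin* is the vector $\zeta$ such that $b_t=\theta_t+\zeta$ in every round.

We use only the consequence $\|b_t-\theta_t\|\le\|\zeta\|$, so the margin may also vary with $t$ within this bound.

Let $\epsilon$ be the privacy loss and $\Delta_1$ the $l_1$-sensitivity of an update. Put

$$
\kappa=\Big(1+\frac1\epsilon\Big)\Delta_1,\qquad K=\frac{B(1+\gamma)}{\bar\lambda},\qquad
\rho_*=\frac{1-\gamma B-LK}{\lambda}-2\beta K-2LK^2.
$$

**Definition 2.** The quantizer is *calibrated* if $b_{t,i}\le a_{t,i}+\kappa$ for all $t$ and $i$.

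This includes $b_{t,i}=a_{t,i}+\kappa$, the smallest value allowed by the privacy condition of [1, Theorem 3]. Calibration is not required below, but it improves the constant.

As in [1, Appendix B], training stops at the first $\alpha$-stationary iterate, that is, at time

$$
\tau=\inf\{t\ge0:\|\nabla F(w_t)\|\le\alpha\}.
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and set*

$$
\rho=\begin{cases}\rho_*&\text{if the quantizer is calibrated,}\\[2pt]
\rho_*-\dfrac{L_0\|\zeta\|}{\alpha^2\sqrt M}&\text{otherwise.}\end{cases}
$$

*If $\rho>0$, then for every $T\ge1$ and every Byzantine strategy,*

$$
\frac1T\,\mathbb E\sum_{t=0}^{T}\mathbb I\{t<\tau\}\|\nabla F(w_t)\|^2
\le\frac1\rho\left(\frac{F(w_0)-F^\star}{T}+2L_0\Big(\beta\|\zeta\|+\sqrt{\frac{\kappa\sqrt d\,\|\zeta\|}{M}}\Big)\right). \tag{4}
$$

*Proof of Theorem 1:* Fix a round $t<\tau$, drop the index $t$, and write $g=\nabla F(w)$. Until the final summation, $\mathbb E$ is conditional on the past, the current updates, and $b$.

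*Step 1: Local updates.* Let $e^m=\nabla f_m(w+\delta^m)+\lambda\delta^m$. The local objective is $\bar\lambda$-strongly convex, and its gradients at $w+\delta^m$ and $w$ are $e^m$ and $\nabla f_m(w)$. By (1),

$$
\bar\lambda\|\delta^m\|\le\|e^m-\nabla f_m(w)\|\le(1+\gamma)\|\nabla f_m(w)\|.
$$

Squaring, averaging, and using Assumption 1 gives

$$
\|\theta\|^2\le\mathbb E_m\|\delta^m\|^2\le K^2\|g\|^2. \tag{5}
$$

Hence $\lambda\theta+g=\mathbb E_m[e^m+\nabla f_m(w)-\nabla f_m(w+\delta^m)]$ has norm at most $(\gamma B+LK)\|g\|$. Taking the inner product with $g$ yields

$$
\langle g,\theta\rangle\le-\frac{1-\gamma B-LK}{\lambda}\|g\|^2. \tag{6}
$$

*Step 2: Splitting the server update.* Define

$$
\xi=\frac1M\sum_{m\in\mathcal R}(c^m-\mathbb Ec^m),\qquad z=\frac1M\sum_{m\in\mathcal B}c^m.
$$

The regular signs are independent and have variance at most one, so $\mathbb E\xi_i=0$ and $\mathbb E\xi_i^2\le1/M$. Under any attack, $|z_i|\le\beta$. By (2) and (3), $\hat\theta=(1-\beta)\theta+b\odot z+b\odot\xi$, which we regroup as

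$$
\hat\theta=\underbrace{(1-\beta)\theta+\theta\odot z+a\odot\xi}_{u}
\;+\;\underbrace{(b-\theta)\odot z+(b-a)\odot\xi}_{v}. \tag{7}
$$

A maximum of squares is at most their sum, so (5) gives

$$
\mathbb E\|a\odot\xi\|^2\le\frac{\|a\|^2}{M}\le\frac1M\sum_{m\in\mathcal R}\|\delta^m\|^2\le K^2\|g\|^2.
$$

The rest of $u$ has coordinates $(1-\beta+z_i)\theta_i$, and the multiplier lies in $[1-2\beta,1]\subseteq[-1,1]$. Therefore

$$
\mathbb E\langle g,u\rangle\le\langle g,\theta\rangle+2\beta K\|g\|^2,\qquad
\mathbb E\|u\|^2\le4K^2\|g\|^2,\qquad
\mathbb E\|v\|\le\beta\|\zeta\|+\frac{\|b-a\|}{\sqrt M}.
$$

Apply the Lipschitz continuity of $F$ to $v$ and its smoothness to $u$:

$$
F(w+u+v)\le F(w)+\langle g,u\rangle+\frac L2\|u\|^2+L_0\|v\|.
$$

Taking expectations and using (6), we obtain

$$
\mathbb EF(w+\hat\theta)\le F(w)-\rho_*\|g\|^2+L_0\Big(\beta\|\zeta\|+\frac{\|b-a\|}{\sqrt M}\Big). \tag{8}
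$$

*Step 3: Summation.* In each coordinate, $0\le b_i-a_i\le b_i-\theta_i$. For a calibrated quantizer this gives $\|b-a\|^2\le\kappa\|b-\theta\|_1\le\kappa\sqrt d\,\|\zeta\|$. For any quantizer it gives $\|b-a\|\le\|\zeta\|\le\|\zeta\|\,\|g\|^2/\alpha^2$. In both cases (8) implies

$$
\rho\|g\|^2\le F(w)-\mathbb EF(w+\hat\theta)+C,\qquad
C=L_0\Big(\beta\|\zeta\|+\sqrt{\kappa\sqrt d\,\|\zeta\|/M}\Big).
$$

Multiply by $\mathbb I\{t<\tau\}$, which is determined by the past, take total expectations, and sum over $t=0,\dots,T$. The loss differences telescope to $F(w_0)-\mathbb EF(w_{\min\{\tau,T+1\}})\le F(w_0)-F^\star$. The constants add up to at most $(T+1)C\le2TC$. Dividing by $\rho T$ proves (4). $\blacksquare$

### B. Comparison with the Original Statement

In our notation, [1, Theorem 4] asserts that

$$
\frac1T\sum_{t=1}^{T}\|\nabla F(w_t)\|^2
\le\frac1\rho\left(\frac{F(w_0)-F^\star}{T}+2L_0\Big(\sqrt2\,\beta\|\zeta\|+\sqrt{\frac{\kappa d\,\|\zeta\|}{M}}\Big)\right) \tag{9}
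$$

whenever $\gamma$, $\lambda$, and $M$ make a constant $\rho=1/\lambda-\mathcal O(B^2)$ positive. The derivation there is in expectation and concerns iterates before stopping. The left side of (4) makes both conventions explicit.

Inequality (4) implies (9): its left side has the extra term $t=0$, and both of its error terms are no larger. Our $\rho$ also has the required form, because $K$ is linear in $B$ and, by Jensen's inequality, $B\ge1$.

Our condition $\rho>0$ can be met whenever $\beta<1/(2B)$. Indeed, $\lambda\rho_*\to1-2\beta B$ as $\gamma\to0$ and $\lambda\to\infty$, and the extra term for an uncalibrated quantizer vanishes as $M\to\infty$. For example, $\gamma=0$, $\beta\le1/(8B)$, and $\lambda\ge\max\{2L_-,40LB^2\}$ give $K\le2B/\lambda$ and $\rho_*\ge1/(4\lambda)$.

The explicit constant in [1, Appendix C] is instead

$$
\rho_0=\frac{1-\gamma B-LK}{\lambda}-\frac{LK^2}{2}-\frac{L_0K}{\alpha}-\frac{2\sqrt2\,\beta L_0K}{\alpha^2}-2L_0\sqrt{\frac{\kappa dK}{M\alpha^3}}.
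$$

**Proposition 1.** *Under Assumptions 1 and 2, if $\|\nabla F(w_0)\|>\alpha$, then $\rho_0<0$.*

*Proof of Proposition 1:* We have $L_0\ge\|\nabla F(w_0)\|>\alpha$. Since $B\ge1$, also $K\ge1/\bar\lambda>1/\lambda$. Thus $\rho_0\le1/\lambda-L_0K/\alpha<0$. $\blacksquare$

So (9) also holds with $\rho=\rho_0$, but only vacuously: $\rho_0>0$ forces training to stop before the first round. Nothing is lost by replacing $\rho_0$ with the constant of Theorem 1. The harmful term $L_0K/\alpha$ arises in [1] from bounding an error of size $\|\theta\|$ by Lipschitz continuity. In (7), all such errors belong to $u$ and are handled by smoothness.

### C. Discussion on Quantization Parameter $b$

The following remarks are not needed for Theorem 1.

**Remark 1 (Calibration).** The last step in the proof of [1, Lemma 2] uses $b_i-\theta_i\le\kappa$. This implies calibration, so the first case of Theorem 1 already covers that setting. The inequality is attributed there to the privacy condition $b_i\ge a_i+\kappa$, which in fact gives the reverse inequality. Both hold in every coordinate only if all regular updates coincide. Definition 2 avoids this conflict by measuring the excess of $b$ over $a$ rather than over $\theta$.

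**Remark 2 (Large margins).** The constant $\rho_*$ cannot serve for every quantizer. Take $d=1$, $\beta=\gamma=0$, $w_0=1$, $\alpha=1/2$, and the data-independent losses $f_m(w)=\sqrt{1+w^2}$, so that $\Delta_1=0$ and $|\theta_t|\le1/\lambda$. Let $b_t=\theta_t+\zeta$, and let $S_t$ be the sum of all signs sent before round $t$.

For fixed $T$ and $\zeta\to\infty$, the signs converge in law to independent fair signs, and $w_t=\zeta S_t/M+\mathcal O(1)$ for $t\le T$. Training therefore cannot stop before $S_t$ returns to zero. Simple random walk has infinite mean return time, so $\mathbb E\min\{\tau,T+1\}$ is unbounded over $T$ and $\zeta$. However, (9) would bound it by $1+(F(w_0)-F^\star)/(\alpha^2\rho)$. In this example, no positive $\rho$ independent of $\zeta$ works.

**Remark 3 (The $\mathcal O(1/M)$ rate).** The cost of privacy is described in [1] as $\mathcal O(1/M)$, although (9) shows only $\mathcal O(M^{-1/2})$. The faster rate follows by moving the centered term $(b-a)\odot\xi$ from $v$ to $u$ in (7). This leaves $\mathbb E\langle g,u\rangle$ unchanged. For a calibrated quantizer, Minkowski's inequality then gives

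$$
\mathbb E\|u\|^2\le\Big(2K\|g\|+\kappa\sqrt{d/M}\Big)^2\le8K^2\|g\|^2+\frac{2d\kappa^2}{M},
$$

while $\|v\|\le\beta\|\zeta\|$. If $\rho_*>2LK^2$, the same summation bounds the left side of (4) by

$$
\frac1{\rho_*-2LK^2}\left(\frac{F(w_0)-F^\star}{T}+2L_0\beta\|\zeta\|+\frac{2Ld\kappa^2}{M}\right).
$$

## VI. Conclusion

The convergence bound for PRoBit+ follows from the FedProx estimate of the local updates and the splitting (7). The only facts needed about the transmission are that the regular signs are independent and unbiased and that the Byzantine signs are bounded. The Gaussian model, the bit-count moments, and the separate analyses of a lossless iterate and of the aggregation error all become unnecessary. The resulting bound has smaller error terms and a descent constant that can be positive.
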